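\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs,mdframed}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newmdtheoremenv{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newmdtheoremenv{definition}[theorem]{Definition}
\newmdtheoremenv{problem}[theorem]{Problem}

\newcommand{\FF}{\mathbb{F}}\newcommand{\EE}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bR}{\mathbf{R}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
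\newcommand{\ba}{\mathbf{a}}\newcommand{\bc}{\mathbf{c}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}\newcommand{\bg}{\mathbf{g}}\newcommand{\bj}{\mathbf{j}}
\newcommand{\bn}{\mathbf{n}}\newcommand{\bq}{\mathbf{q}}\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bal}{\boldsymbol{\alpha}}\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\bde}{\boldsymbol{\delta}}\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\inn}{\mathrm{in}}\newcommand{\out}{\mathrm{out}}

\title{Physical Backpropagation Without Symmetry}
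\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A physical device can be trained with exact gradients if it can generate its own adjoint field. The known constructions on unchanged hardware need a symmetry: reciprocity, or a known intertwiner between the forward operator and its transpose. Here we show that dissipation can replace symmetry, and we determine exactly at what cost. We consider known non-reciprocal components embedded in an unknown passive reciprocal network, and experiments in which only the sources change. For strictly passive components, the smallest worst-case relative mean-square error of the adjoint after $r$ experiments is exactly $U^r$, where $U<1$ is Mason's unilateral power gain of the component. A local rule attains this error in networks of any size and topology. No adaptive or randomized protocol does better, even with noiseless access to every degree of freedom. We deduce a necessary and sufficient condition: a component permits backpropagation with a number of experiments independent of the network size if and only if it is reciprocal or strictly passive. For every other component, deterministic protocols need a number of experiments proportional to the number of components. The optimal rule also applies to Equilibrium Propagation with a non-reciprocal tangent and to nonlinear overdamped trajectories, where it needs no time-reversal mirror.
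\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{s:intro}

Training a physical computer by backpropagation requires the adjoint field, which obeys the transposed equation of the device. If the device can produce this field itself, the gradient refers to the hardware as it was built and no digital twin is needed. This mechanism underlies Equilibrium Propagation~\cite{scellier2017}, in situ backpropagation in acoustics and photonics~\cite{hermans2015,hughes2018}, and Hamiltonian echo backpropagation~\cite{lopez2023}. B\"osch, Gediz, Wanjura and T\"ureci~\cite{bosch2026} unified these methods and gave sufficient conditions for obtaining the adjoint on unchanged hardware. For a linear operator $\bK$ their condition is reciprocity, $\bK^T=\bK$, or more generally a known intertwiner $\mathbf S$ with $\mathbf S\bK^T\mathbf S^{-1}=\bK$. Intertwiners have since been constructed for further networks~\cite{fernandez2026} and used in experiments~\cite{li2026}.

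All these conditions are exact symmetries. A network with isolators, magnetized elements or asymmetric couplings in a general arrangement has no known intertwiner. The available rules for such hardware are biased~\cite{scellier2018,laborieux2024,dalcin2025}, change the dynamics by feedback~\cite{scurria2026}, or use a number of experiments that grows with the device. Two basic questions therefore remain. Is a symmetry needed at all? If it is not, which property of the hardware decides what a gradient costs?

In this article we answer both questions for networks made of known components and an unknown passive reciprocal background. No symmetry is needed, and the deciding property is the invariant $U$ that Mason introduced in 1954 to rate amplifiers~\cite{mason1954,gupta1992}. Our main result is the identity
\begin{equation}\label{eq:headline}
\text{optimal relative mean-square error after $r$ experiments}\;=\;U^r .
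\end{equation}
It holds for every strictly passive component and every $r$. Reciprocity is the case $U=0$, where one experiment is exact. Every strictly passive component has $U<1$, so the number of experiments for a given accuracy is bounded independently of the size, topology and conditioning of the network. For a matched isolator, $U$ is the power transmission, so each experiment improves the adjoint by as many decibels as the isolator loses.

We then treat all remaining linear components and obtain a complete classification into three cases. Finally, we apply the optimal rule to two classes listed as obstructed in Ref.~\cite{bosch2026}: steady states with a non-reciprocal tangent, and nonlinear overdamped trajectories.

\paragraph{Disclaimer.}
The rule requires sources and field measurements at the ports of the non-reciprocal components, and knowledge of their antisymmetric part and of a lower bound on their loss. The lower bounds are worst-case statements over the unknown background, so a background with a known symmetry can be easier. We prove optimality for stationary problems only. The contraction argument and the normal form that we use have classical antecedents, credited in Sec.~\ref{s:passive}. To our knowledge, the identity~\eqref{eq:headline} and the classification are new.

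\paragraph{Structure.}
Section~\ref{s:model} defines the networks and the invariant. Section~\ref{s:overview} specifies the allowed experiments and summarizes the results. Section~\ref{s:passive} establishes Eq.~\eqref{eq:headline}, Sec.~\ref{s:threshold} gives the classification, and Sec.~\ref{s:nonlinear} treats nonlinear systems. The appendices contain the proofs of the lower bounds.

\section{Introducing the networks and Mason's invariant}\label{s:model}

We work over $\FF=\mathbb R$ for static problems and $\FF=\mathbb C$ for harmonically driven ones. We write $\langle\bx,\by\rangle=\bx^\dagger\by$ and $\|\bx\|_{\mathbf M}^2=\langle\bx,\mathbf M\bx\rangle$. The device solves $\bK\bu=\bff$ with $\bu\in\FF^N$, and a real cost $\chi$ is evaluated on $\bu$. Let $\bq=-\partial\chi/\partial\bu$, with the Wirtinger derivative in the complex case. The conjugated adjoint field $\bc$ and the gradient with respect to a parameter $p$ are~\cite[Sec.~8]{bosch2026}
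\begin{equation}\label{eq:adjoint}
\bK^T\bc=\bq,\qquad \frac{d\chi}{dp}=2\re\bigl[\bc^T(\bK_p\bu-\bff_p)\bigr].
\end{equation}
For real fields the factor $2\re$ is omitted. We call $\bc$ the adjoint for short.

We choose the overall phase of the equation so that $\re\langle\bu,\bK\bu\rangle$ is proportional to the absorbed power, as it is for an admittance matrix. A matrix is \emph{passive} if its Hermitian part is positive semidefinite, and \emph{strictly passive} if that part is positive definite.

\begin{definition}[Network]\label{def:network}
A network is an invertible operator
\begin{equation}\label{eq:network}
\bK=\bK_0+\bB^T\bY\bB,\qquad \bK_0^T=\bK_0,\qquad \bK_0\ \text{passive}.
\end{equation}
The matrix $\bY$ is block diagonal, and its blocks are the \emph{components}. The real matrix $\bB$ reads the field at their ports. We call $\bK_0$ the \emph{background}. If there are $m$ equal $d\times d$ blocks, we write $\bY$ for the block as well and speak of a \emph{$\bY$-network of size $m$}.
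\end{definition}

The background may be dense, disordered, lossless or sharply resonant. Define the loss $\bH$, the non-reciprocal part $\bA$, and their difference:
\begin{equation}\label{eq:HAR}
\bH=\tfrac12(\bY+\bY^\dagger),\qquad \bA=\tfrac12(\bY-\bY^T),\qquad \bR=\bH-\bA .
\end{equation}
The loss of $\bY^T$ is $\overline{\bH}$, and $\bA+\bA^\dagger=\bH-\overline{\bH}$. If $\bH\succ0$, this gives
\begin{equation}\label{eq:W}
\bW:=\bR^\dagger\bH^{-1}\bR=\overline{\bH}+\bA^\dagger\bH^{-1}\bA\succ0 .
\end{equation}
In particular, $\bR$ is invertible.

\begin{definition}[Mason's invariant]\label{def:U}
For strictly passive $\bY$,
\begin{equation}\label{eq:U}
U(\bY):=\max_{\bx\neq0}\frac{\|\bA\bx\|^2_{\bH^{-1}}}{\|\bx\|_{\bW}^2}=\frac{\nu^2}{1+\nu^2}<1,
\qquad \nu:=\bigl\|\bH^{-1/2}\bA\,\overline{\bH}^{\,-1/2}\bigr\| .
\end{equation}
\end{definition}

For a block-diagonal matrix, $U$ is the largest value among the blocks. For a two-port, $\nu^2=|A_{12}|^2/\det\bH$, and Eq.~\eqref{eq:U} becomes Mason's formula
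\begin{equation}
U=\frac{|Y_{21}-Y_{12}|^2}{4\,(\re Y_{11}\re Y_{22}-\re Y_{12}\re Y_{21})}.
\end{equation}

\paragraph{Interpretation.}
A lossless reciprocal change of port variables turns any strictly passive component into a set of matched isolators and matched loads (Appendix~\ref{a:waves}). The invariant $U$ is the largest power transmission among these isolators.

\section{How many experiments, for which hardware: an overview}\label{s:overview}

We follow the same-device convention of Ref.~\cite{bosch2026}. The hardware and its parameters are fixed, and the sources are prescribed before each run. Subject to this, we allow every protocol.

\begin{problem}[Physical adjoint from $r$ experiments]\label{prob}
A protocol is given $\bY$, $\bB$ and $\bq$, but not $\bK_0$. In one experiment it chooses any drive $\bg\in\FF^N$ and observes the whole field $\bK^{-1}\bg$ exactly. Each drive may be any measurable function of the earlier observations and of a random seed. After $r$ experiments the protocol returns an estimate $\hat\bv$ of the adjoint at the ports,
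\[
\bv:=\bB\bc .
\]
How small can its error be made, uniformly over all networks?
\end{problem}

\paragraph{Why the port values?}
Since $\bK-\bK^T=2\bB^T\bA\bB$, the adjoint equation can be written as
\begin{equation}\label{eq:fixed}
\bK\bc=\bq+2\bB^T\bA\bv .
\end{equation}
Once $\bv$ is known, one experiment therefore produces the whole adjoint, and with it all gradients. Conversely, Eq.~\eqref{eq:adjoint} shows that $\bv$ is itself a gradient, up to conjugation and a constant factor: the gradient with respect to bias drives at the ports. A lower bound for $\bv$ is thus a lower bound for gradients. Supplying the forward run for free would not change the worst case, because a linear cost gives any prescribed $\bq$ at $\bff=0$.

Table~\ref{tab} summarizes the answer.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lllc@{}}
\toprule
Component & Examples & Experiments & Sec.\\
\midrule
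Reciprocal & Known case~\cite{bosch2026} & $1$ & \ref{s:threshold}\\
Non-reciprocal, $\bH\succ0$ & Hall element, lossy isolator & $\dfrac{2\log(1/\epsilon)}{\log(1/U)}+O(1)$ & \ref{s:passive}\\[2mm]
Non-reciprocal, $\bH\not\succ0$ & Gyrator, ideal isolator, amplifier & $\Theta(m)$ & \ref{s:threshold}\\
\bottomrule
\end{tabular}
\caption{Number of experiments that a deterministic protocol needs for relative error $\epsilon<1$ in large networks of $m$ components. The middle row also holds for randomized protocols with root-mean-square error $\epsilon$.}
\label{tab}
\end{table}

\section{Strictly passive components}\label{s:passive}

\begin{theorem}[Exact error of physical backpropagation]\label{thm:main}
Let $\bY$ be strictly passive, let $U=U(\bY)$, and let $r\geq1$.
\begin{itemize}
\item \textbf{Construction.} Start from $\bv_0=0$. For $k=1,\dots,r$, measure $\bw_k$ and update $\bv_k$ according to
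\begin{equation}\label{eq:rule}
\bK\bw_k=\bq+2\bB^T\bA\bv_{k-1},\qquad
\bR\bv_k=\bH\bB\bw_k-\bA\bv_{k-1}.
\end{equation}
Then, in every network~\eqref{eq:network},
\begin{align}
\|\bv_r-\bv\|_{\bW}^2&\leq U^r\,\|\bv\|_{\bW}^2,\label{eq:upper}\\
\re\langle\bw_r-\bc,\bK(\bw_r-\bc)\rangle&\leq\frac{4U^r}{1-U}\,\re\langle\bc,\bK^T\bc\rangle .\label{eq:upper-full}
\end{align}
\item \textbf{Optimality.} For every strictly passive component $\bY$,
\begin{equation}\label{eq:minimax}
\inf_{\text{protocols}}\ \sup_{\text{$\bY$-networks},\ \bq}\ \frac{\EE\|\hat\bv-\bv\|_{\bW}^2}{\|\bv\|_{\bW}^2}=U^r .
\end{equation}
The infimum is over all protocols of Problem~\ref{prob}. The supremum is over networks of all sizes and sources with $\bv\neq0$. The lower bound $U^r$ remains valid if $\bW$ is replaced by any other positive definite $d\times d$ weight on each component.
\end{itemize}
\end{theorem}

\subsection{Construction}\label{ss:upper}

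Let $\bde_k=\bw_k-\bc$ and $\be_k=\bv_k-\bv$. Subtracting Eq.~\eqref{eq:fixed} and the identity $\bR\bv=\bH\bB\bc-\bA\bv$ from Eq.~\eqref{eq:rule} gives
\begin{equation}\label{eq:errors}
\bK\bde_k=2\bB^T\bA\be_{k-1},\qquad \bR\be_k=\bH\bB\bde_k-\bA\be_{k-1}.
\end{equation}
Pairing the first equation with $\bde_k$ yields the power balance
\begin{equation}\label{eq:power}
\re\langle\bde_k,\bK_0\bde_k\rangle+\|\bB\bde_k\|_{\bH}^2=2\re\langle\bB\bde_k,\bA\be_{k-1}\rangle .
\end{equation}
Now take the squared $\bH^{-1}$-norm of the second equation and use Eqs.~\eqref{eq:W} and~\eqref{eq:power}:
\begin{equation}\label{eq:identity}
\begin{aligned}
\|\be_k\|_{\bW}^2
&=\|\bB\bde_k\|_{\bH}^2-2\re\langle\bB\bde_k,\bA\be_{k-1}\rangle+\|\bA\be_{k-1}\|_{\bH^{-1}}^2\\
&=\|\bA\be_{k-1}\|_{\bH^{-1}}^2-\re\langle\bde_k,\bK_0\bde_k\rangle .
\end{aligned}
\end{equation}
The background enters only through the power it absorbs, which is nonnegative. Definition~\ref{def:U} therefore gives $\|\be_k\|_{\bW}^2\leq U\|\be_{k-1}\|_{\bW}^2$. Since $\be_0=-\bv$, Eq.~\eqref{eq:upper} follows.

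For the whole field, let $P=\re\langle\bde_r,\bK\bde_r\rangle$, so that $P\geq\|\bB\bde_r\|_{\bH}^2$. Equation~\eqref{eq:power} and the Cauchy--Schwarz inequality give $P\leq2\sqrt P\,\|\bA\be_{r-1}\|_{\bH^{-1}}$. Hence $P\leq4U^r\|\bv\|_{\bW}^2$. Equations~\eqref{eq:W} and~\eqref{eq:U} give
\[
(1-U)\|\bv\|_{\bW}^2\leq\|\bv\|_{\overline{\bH}}^2\leq\re\langle\bc,\bK^T\bc\rangle .
\]
This proves Eq.~\eqref{eq:upper-full} and the first part of Theorem~\ref{thm:main}. \qed

\paragraph{Physical adjoint algorithm.}
Each component stores one number per port. In experiment $k$, apply $\bq$ at the outputs and let each component inject its block of $2\bA\bv_{k-1}$ at its own ports. Each component then reads the field at those ports and updates its stored values. All matrices in this update are block diagonal, so the components communicate only through the device. After the last experiment, use $\bw_r$ in place of $\bc$ in Eq.~\eqref{eq:adjoint}. Since $\bde_r=2\bK^{-1}\bB^T\bA\be_{r-1}$, every gradient component converges as $U^{r/2}$, including those of parameters in the background.

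\paragraph{Example: Hall elements.}
For $\bY=g\left[\begin{smallmatrix}1&\tan\theta\\-\tan\theta&1\end{smallmatrix}\right]$ with $g>0$ and Hall angle $\theta$, we have $U=\sin^2\theta$. The rule converges for every $|\theta|<90^\circ$ without reversing the magnetic field. The second equation in~\eqref{eq:rule} is essential. Simply reinjecting the measured field, $\bv_k=\bB\bw_k$, multiplies the error by $2|\sin\theta|$ when $\bK=\bY$, and so diverges above $30^\circ$.

\paragraph{Example: Hatano--Nelson lattices.}
Let $\bK=\gamma\bI-i\mathbf T$, where the real matrix $\mathbf T$ contains arbitrary detunings and hoppings $J_ne^{\pm h_n}$. Take $\bB=\bI$ and $\bY=\gamma\bI+\bA$, where $\bA=-\tfrac i2(\mathbf T-\mathbf T^T)$ is Hermitian. If $\gamma>\|\bA\|$, then $\bR=\gamma\bI$ and
\[
U=\|\bA\|^2/\gamma^2,\qquad \bv_k=\bw_k+\gamma^{-1}\bA(\bw_k-\bv_{k-1}).
\]
The update involves only neighboring sites. On a chain or ring, $\|\bA\|\leq2\max_n|J_n\sinh h_n|$. This covers a disordered ring with a net bias, which has neither the mirror intertwiner of Ref.~\cite{bosch2026} nor a diagonal one~\cite{fernandez2026}.

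\paragraph{What must be known.}
Any reciprocal passive part of a component can be assigned to the background. It therefore suffices to know $\bA$ and a lower bound on the loss that keeps $\bY$ strictly passive. Underestimating the loss slows the rule but does not bias it. Equation~\eqref{eq:identity} also holds if the passive background has an overlooked antisymmetric part $\bA_0$. The rule then converges at the same rate to the solution $\tilde\bc$ of $(\bK^T+2\bA_0)\tilde\bc=\bq$, and $\|\bc-\tilde\bc\|\leq2\|\bK^{-1}\|\,\|\bA_0\|\,\|\tilde\bc\|$.

\paragraph{Measurement errors.}
If each reading of $\bB\bw_k$ has an error of $\bH$-norm at most $\zeta$, the triangle inequality gives $\|\be_k\|_{\bW}\leq\sqrt U\|\be_{k-1}\|_{\bW}+\zeta$. These errors add at most $\zeta/(1-\sqrt U)$ in total.

\subsection{Optimality}\label{ss:lower}

The hardest networks are feed-forward. The background converts every component into an isolator of power transmission $U$, and joins layers of $n$ such isolators through unknown reciprocal mixers. The adjoint crosses the layers against their direction of transmission and keeps almost a fraction $U$ of its power at each one. A physical signal cannot cross a layer in that direction. It can be measured and reinjected, but this takes one experiment per layer. Appendix~\ref{a:lower} proves that probing all layers at once does not help.

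\begin{proposition}\label{prop:lower}
Let $\bY$ be a strictly passive component, and let $0<\sigma<U(\bY)$, $L>r$ and $n>2r$. Measure fields with any fixed positive definite weight on each component. For every protocol with $r$ experiments there are a $\bY$-network of size $nL$ and a source $\bq$ for which
\begin{equation}\label{eq:lower}
\frac{\EE\|\hat\bv-\bv\|^2}{\|\bv\|^2}\geq\Bigl(1-\frac{r(r+1)}{n-2r}\Bigr)\frac{\sigma^r-\sigma^L}{1-\sigma^L}.
\end{equation}
\end{proposition}

Let $n,L\to\infty$ and then $\sigma\to U$. The right-hand side tends to $U^r$. Together with Eq.~\eqref{eq:upper}, this proves Eq.~\eqref{eq:minimax} for $U>0$. For $U=0$ it follows from Eq.~\eqref{eq:upper} alone. This completes the proof of Theorem~\ref{thm:main}. \qed

\paragraph{Literature.}
Asymmetric Equilibrium Propagation~\cite{scurria2026} realizes Eq.~\eqref{eq:fixed} by adding the antisymmetric term to the dynamics as feedback. The rule~\eqref{eq:rule} reaches the same field with prescribed sources. It belongs to the family of splittings that turn passivity into a contraction through a Cayley transform. This family includes Peaceman--Rachford splitting~\cite{lions1979}, the Eyre--Milton scheme~\cite{eyre1999} and convergent Born series~\cite{osnabrugge2016,vettenburg2022}. Theorem~\ref{thm:main} identifies a member of the family whose rate is Mason's invariant, and shows that no protocol of any kind improves on it.

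Lower bounds without a transpose are known for solving linear systems from matrix--vector products~\cite{derezinski2026,halikias2026,chen2026}. They do not cover Problem~\ref{prob}, where the protocol can apply the inverse and knows the antisymmetric part. Our proof borrows the round-by-round reasoning of pointer chasing~\cite{nisan1993} and the conditioning of invariant random matrices used in query lower bounds~\cite{simchowitz2018}. The reduction of a two-port to unilateral form is due to Mason~\cite{mason1954}. Embedding invariants of multiports have also been studied~\cite{surrey}, and we do not claim the normal form of Appendix~\ref{a:waves} as new.

\section{Lossless and active components}\label{s:threshold}

We now let $\bY\in\FF^{d\times d}$ be arbitrary, apart from one normalization. A nonzero real vector $\bx$ with $\bH\bx=\bA\bx=0$ is an \emph{idle port}. It couples only through the symmetric reactive part of $\bY$. That part can be moved into the background, and the port can then be dropped. We assume that this has been done.

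Let $r_m(\epsilon)$ be the least number of experiments with which a deterministic protocol guarantees $\|\hat\bv-\bv\|\leq\epsilon\|\bv\|$, in the Euclidean norm, for all $\bY$-networks of size $m$ and all $\bq$.

\begin{theorem}[Necessary and sufficient conditions for physical adjoints]\label{thm:threshold}
Let $\bY$ have no idle port, and let $0<\epsilon<1$. Then $r_m(\epsilon)$ is bounded in $m$ if and only if $\bY$ is reciprocal or strictly passive. More precisely:
\begin{itemize}
\item \textbf{Reciprocal.} If $\bA=0$, one experiment is exact.
\item \textbf{Non-reciprocal and strictly passive.} If $\bA\neq0$ and $\bH\succ0$, then
\[
\sup_m r_m(\epsilon)=\frac{2\log(1/\epsilon)}{\log(1/U)}+O(1),
\]
where the constant depends only on $\bY$.
\item \textbf{All other components.} If $\bA\neq0$ and $\bH\not\succ0$, then
\begin{equation}\label{eq:linear}
\tfrac13(1-\epsilon^2)\,m\leq r_m(\epsilon)\leq dm .
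\end{equation}
If $m\geq40r^3$, every randomized protocol with $r\geq1$ experiments has relative mean-square error above $1/2$ on some network of size $m$.
\end{itemize}
\end{theorem}

The first case is Eq.~\eqref{eq:fixed}. The second follows from Theorem~\ref{thm:main}. Its lower bound holds in the Euclidean norm, and its upper bound changes by at most the condition number of one block of $\bW$.

In the third case, $dm$ experiments measure all columns of $\bK^{-1}\bB^T$ and give $\bv=(\bK^{-1}\bB^T)^T\bq$ exactly. The lower bounds rest on two facts, proved in Appendices~\ref{a:shunt} and~\ref{a:deterministic}.

\begin{lemma}\label{lem:shunt}
Suppose that $\bY$ has no idle port, $\bA\neq0$ and $\bH\not\succ0$. Then there is a real symmetric $\bZ\succeq0$ such that $\bY_\delta=\bY+\bZ+\delta\bI$ is strictly passive for all $\delta>0$, and $U(\bY_\delta)\to1$ as $\delta\to0$.
\end{lemma}

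\begin{proposition}\label{prop:det}
Let $\bY$ be a strictly passive component, and let $0<\sigma<U(\bY)$ and $m\geq3r$. Every deterministic protocol with $r$ experiments has squared relative Euclidean error at least $(\sigma^{3r}-\sigma^m)/(1-\sigma^m)$ on some $\bY$-network of size $m$.
\end{proposition}

The added term $\bZ+\delta\bI$ is reciprocal and passive, so every $\bY_\delta$-network is a $\bY$-network. We may therefore apply both propositions to $\bY_\delta$ and let $\sigma\to1$. Proposition~\ref{prop:det} gives $\epsilon^2\geq1-3r/m$, an inequality that is trivial when $m<3r$. This proves Eq.~\eqref{eq:linear}.

In Proposition~\ref{prop:lower}, take $L=4r$ and $n=4r(r+1)+2r$. Then $nL\leq40r^3$ and the bound~\eqref{eq:lower} tends to $9/16$. Uncoupled and undriven copies of $\bY_\delta$ bring the size up to $m$. This proves Theorem~\ref{thm:threshold}. \qed

\paragraph{Example: loss is a resource.}
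The gyrator $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and the ideal isolator $\left[\begin{smallmatrix}1&0\\-2&1\end{smallmatrix}\right]$ belong to the third case. A known conductance $\gamma$ at each port moves the gyrator into the second case, with $U=1/(1+\gamma^2)$. For small $\gamma$ the optimal number of experiments is then about $2\gamma^{-2}\log(1/\epsilon)$.

\paragraph{Several component types.}
A finite collection of types is covered by taking $\bY$ to be their direct sum. The cost is bounded exactly when all types are reciprocal or all are strictly passive. Reciprocal gain is harmless on its own~\cite{bosch2026}, but together with any non-reciprocal component it leads to the third case.

\paragraph{Literature.}
The conditions of Refs.~\cite{bosch2026,fernandez2026,li2026} restrict the whole network, for example by a mirror symmetry. This is why they can give exact adjoints for components in the third case. Converse statements are known within particular families of methods, namely diagonal intertwiners~\cite{fernandez2026} and echo rules~\cite{dauphin2026}. Theorem~\ref{thm:threshold} places no restriction on how the sources are chosen or the measurements are processed.

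\section{Nonlinear systems}\label{s:nonlinear}

In a nonlinear device, each experiment in Eq.~\eqref{eq:rule} is replaced by an infinitesimal nudge. We consider real fields and continuously differentiable forces. For trajectories, let
\begin{equation}\label{eq:dyn}
\dot\bu+\bK_0\bu+\bB^T\bphi(\bB\bu,t)=\bff(t),\qquad \bK_0=\bK_0^T\succeq0,\qquad 0\leq t\leq T .
\end{equation}
The law $\bphi$ of the nonlinear elements is known and $\bK_0$ is not. Let $\bY(t)$ be the Jacobian of $\bphi$ along the recorded forward trajectory. In forward time the adjoint $\ba$ satisfies~\cite[Sec.~6]{bosch2026}
\begin{equation}\label{eq:dyn-adj}
\dot\ba+\bK_0\ba+\bB^T\bY'(t)\bB\ba=\bq(t),\qquad \bY'(t):=\bY(T-t)^T ,
\end{equation}
where the derivatives of the cost determine $\bq(t)$ and $\ba(0)$. Let $\bH(t)$ and $\bH'(t)$ be the symmetric parts of $\bY(t)$ and $\bY'(t)$. When they are positive definite, set at each time
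\begin{equation}\label{eq:dyn-defs}
\bA=\tfrac12(\bY-\bY'),\qquad \bR=\bH-\bA,\qquad \bW=\bR^T\bH^{-1}\bR=\bH'+\bA^T\bH^{-1}\bA .
\end{equation}
The last equality uses $\bA+\bA^T=\bH-\bH'$.

\begin{theorem}[Physical adjoints for dissipative nonlinear systems]\label{thm:nonlinear}
The following statements hold in the limit of vanishing nudge.
\begin{itemize}
\item \textbf{Steady states.} Suppose that $\bF[\bu^*]=\bff$ and that $\bK=\bF_{\bu}[\bu^*]$ is a network~\eqref{eq:network} with known, strictly passive $\bY$. Then $\bu^*$ is an exponentially stable fixed point of $\dot\bu+\bF[\bu]=\bff$, and $r$ nudged phases achieve the bounds~\eqref{eq:upper} and~\eqref{eq:upper-full}. The factor $U^r$ in Eq.~\eqref{eq:upper} is optimal over this class.
\item \textbf{Trajectories.} Suppose that $\bH(t)\succeq\gamma\bI\succ0$ and $\|\bY(t)\|\leq\kappa\gamma$ on $[0,T]$. Then $r$ nudged repetitions of the forward run give an estimate $\bv_r(t)$ with
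\begin{equation}\label{eq:dyn-bound}
\int_0^T\|\bv_r-\bB\ba\|_{\bW}^2\,dt\leq U_*^r\int_0^T\|\bB\ba\|_{\bW}^2\,dt ,
\end{equation}
where $U_*=\nu_*^2/(1+\nu_*^2)$ and $\nu_*=\max_t\|\bH^{-1/2}\bA\bH'^{-1/2}\|\leq\kappa$. The rate is thus bounded independently of $N$ and $T$.
\end{itemize}
\end{theorem}

\subsection{Steady states}

Let $\bK\bx=\lambda\bx$ with a complex vector $\bx\neq0$. Then
\[
\re\lambda\,\|\bx\|^2=\langle\bx,\bK_0\bx\rangle+\|\bB\bx\|_{\bH}^2\geq0 .
\]
Equality would force $\bK_0\bx=0$ and $\bB\bx=0$, contradicting the invertibility of $\bK$. The fixed point is therefore exponentially stable. By the implicit function theorem, the drive $\bff+\epsilon\bg$ moves it to $\bu^*+\epsilon\bK^{-1}\bg+o(\epsilon)$. One nudged phase thus performs one experiment of Eq.~\eqref{eq:rule}. The class contains all linear networks, so optimality follows from Eq.~\eqref{eq:minimax}. \qed

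\subsection{Trajectories}

Start from $\bv_0(t)=0$. In run $k$, add $\epsilon\ba(0)$ to the forward initial state and $\epsilon(\bq+2\bB^T\bA\bv_{k-1})$ to the forward drive. The derivative $\bw_k$ of the trajectory with respect to $\epsilon$ obeys
\[
\dot\bw_k+\bK_0\bw_k+\bB^T\bY\bB\bw_k=\bq+2\bB^T\bA\bv_{k-1},\qquad \bw_k(0)=\ba(0).
\]
Update by $\bR\bv_k=\bH\bB\bw_k-\bA\bv_{k-1}$ at each time. By Eq.~\eqref{eq:dyn-adj}, the errors $\bde_k=\bw_k-\ba$ and $\be_k=\bv_k-\bB\ba$ satisfy Eq.~\eqref{eq:errors} with $\bK_0$ replaced by $\partial_t+\bK_0$, and $\bde_k(0)=0$. Integrating Eq.~\eqref{eq:identity} gives
\[
\int_0^T\|\be_k\|_{\bW}^2\,dt=\int_0^T\|\bA\be_{k-1}\|_{\bH^{-1}}^2\,dt-\int_0^T\langle\bde_k,\bK_0\bde_k\rangle\,dt-\tfrac12\|\bde_k(T)\|^2 .
\]
By Eq.~\eqref{eq:dyn-defs}, the right-hand side is at most $U_*\int_0^T\|\be_{k-1}\|_{\bW}^2\,dt$. Finally, $\|\bA\|\leq\kappa\gamma$ and $\bH,\bH'\succeq\gamma\bI$ give $\nu_*\leq\kappa$. This proves Theorem~\ref{thm:nonlinear}. \qed

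\paragraph{Example: nonlinear resistors.}
For two-terminal elements whose differential conductance stays in $[\gamma,\kappa\gamma]$, the blocks are scalars. Then $\sqrt{U_*}=\max|Y-Y'|/(Y+Y')\leq(\kappa-1)/(\kappa+1)$.

\paragraph{Literature.}
The trajectory obstruction of Ref.~\cite{bosch2026} arises because an echo must retrace the forward trajectory. That work can bypass it with finite compensating forces on all moving degrees of freedom, provided the tangent is reciprocal. Here the trajectory is never reversed and the tangent need not be reciprocal. The extra drives are infinitesimal and act only on the outputs and the nonlinear elements. In exchange, the Jacobians of those elements must be known and several runs are needed.

\section{Conclusions}\label{s:conclusions}

We have determined which linear components allow an otherwise unknown passive reciprocal network to compute its own gradient at a cost independent of its size. They are the reciprocal ones and the strictly passive ones. For the latter, the optimal error after $r$ experiments is exactly $U^r$, and a local rule attains it. Reciprocal backpropagation is the endpoint $U=0$ of this law. The law ends at $U=1$, which for two-ports is Mason's threshold for unilateral amplification.

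This gives a design trade-off. The invariant that measures how well a component can pass signals in one direction also measures how slowly gradients can be recovered in the other. A device that needs one-way gain must rely on additional structure, such as an intertwiner, or on a change of hardware during learning.

Two questions remain open. We do not know the optimal rate for trajectories, which would require a model of bandwidth and noise. In the third case of Theorem~\ref{thm:threshold}, we also do not know whether randomized protocols need order $m$ experiments; we have shown that they need at least order $m^{1/3}$.

\appendix

\section{Wave coordinates for a strictly passive component}\label{a:waves}

A port state is a pair $(\bx,\bj)\in\FF^d\times\FF^d$ of fields and currents.

\begin{lemma}\label{lem:waves}
Let $\bY\in\FF^{d\times d}$ be strictly passive with $U(\bY)>0$. There is a linear bijection $(\bx,\bj)\mapsto(\bal,\bbe)$ of $\FF^{2d}$ such that, for any two states,
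\begin{align}
\re\langle\bx,\bj\rangle&=\|\bal\|^2-\|\bbe\|^2,\label{eq:w1}\\
\bx^T\bj'-\bj^T\bx'&=2(\bbe^T\bal'-\bal^T\bbe'),\label{eq:w2}
\end{align}
and such that
\begin{equation}\label{eq:w3}
\bj=\bY\bx\iff\bbe=\bSig\bal,\qquad \bj=\bY^T\bx\iff\bbe=\bSig^T\bal .
\end{equation}
Here $\bSig=\bigoplus_k\left[\begin{smallmatrix}0&0\\ \rho_k&0\end{smallmatrix}\right]\oplus\mathbf 0$ and $\rho_1=\sqrt{U(\bY)}$.
\end{lemma}

\noindent\textit{Proof.}
For every antisymmetric matrix $\mathbf M$ over $\FF$ there is a unitary $\bV$ over $\FF$ such that
\[
\bV^T\mathbf M\bV=\bN:=\bigoplus_k\begin{bmatrix}0&\nu_k\\-\nu_k&0\end{bmatrix}\oplus\mathbf 0,\qquad \|\mathbf M\|=\nu_1\geq\nu_2\geq\dots>0 .
\]
The complex case is in Ref.~\cite{youla1961}, and the real case is the spectral theorem. Apply this to $\mathbf M=\bH^{-1/2}\bA\overline{\bH}^{\,-1/2}$, which is antisymmetric because $\overline{\bH}^{\,T}=\bH$. The matrix $\bE=\overline{\bH}^{\,-1/2}\bV$ then satisfies $\bE^\dagger\overline{\bH}\bE=\bI$ and $\bE^T\bA\bE=\bN$. Define
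\[
(\bx,\bj)=\Psi_{\bY}(\bs,\bt):=\bigl(\bE\bs+\overline{\bE}\bt,\ \bY^T\bE\bs-\bY^\dagger\overline{\bE}\bt\bigr).
\]
Expanding and using the two identities for $\bE$ gives
\begin{align*}
\re\langle\bx,\bj\rangle&=\|\bs\|^2-\|\bt\|^2-2\re\langle\bt,\bN\bs\rangle,\\
\bx^T\bj'-\bj^T\bx'&=2\bigl(\bt^T\bs'-\bs^T\bt'-\bs^T\bN\bs'+\bt^T\bN\bt'\bigr).
\end{align*}
The first form is positive definite on $\{\bt=0\}$ and negative definite on $\{\bs=0\}$. It is therefore nondegenerate, so $\Psi_{\bY}$ is bijective. Both forms depend on $\bY$ only through $\bN$.

Set $\rho_k=\nu_k/\sqrt{1+\nu_k^2}$ and $\bY_\star=\bI-2\bSig$. This matrix is strictly passive. Its $k$th block has $A_{12}/\sqrt{\det\bH}=\rho_k/\sqrt{1-\rho_k^2}=\nu_k$, so $\bY_\star$ has the same $\bN$ as $\bY$. Consequently $\Psi_{\bY_\star}\Psi_{\bY}^{-1}$ preserves the left-hand sides of Eqs.~\eqref{eq:w1} and~\eqref{eq:w2}. It maps the graph of $\bY^T$ onto that of $\bY_\star^T$, since both graphs correspond to $\bt=0$. The graph of any matrix is the orthogonal complement of the graph of its transpose under the form $\bx^T\bj'-\bj^T\bx'$. Hence the graph of $\bY$ is mapped onto that of $\bY_\star$.

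Write the image of $(\bx,\bj)$ under this map as $(\bal+\bbe,\bal-\bbe)$. Equations~\eqref{eq:w1} and~\eqref{eq:w2} follow. Since $\bSig^2=0$, we have $\bY_\star=(\bI-\bSig)(\bI+\bSig)^{-1}$, and likewise for the transposes. This gives Eq.~\eqref{eq:w3}. \qed

\section{Proofs of the lower bounds}\label{a:lower}

Throughout this appendix $\rho=\sqrt{U(\bY)}$, and $\eta\in(0,1)$ is defined by $\sigma=\eta^2\rho^2$.

\subsection{Networks in wave coordinates}\label{a:setup}

Take $N=1+md$. The first degree of freedom is the output, with index $0$. The matrix $\bB$ deletes it, and $\bq=(2,0,\dots,0)^T$. Let $\bY_+=1\oplus\bY\oplus\dots\oplus\bY$. Use the coordinates of Lemma~\ref{lem:waves} on each component, and $\alpha_0=(x_0+j_0)/2$, $\beta_0=(x_0-j_0)/2$ on the output. Equations~\eqref{eq:w1}--\eqref{eq:w3} then hold for $\bY_+$ with $\bSig_+=0\oplus\bSig\oplus\dots\oplus\bSig$. We call the first two wave ports of each component \emph{in} and \emph{out}.

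Let $\bC=\bC^T$ be an $N\times N$ matrix with $\|\bC\|<1$. On the $N$-dimensional subspace $\{\bal=\bC\bbe\}$, the form~\eqref{eq:w1} is negative definite and the form~\eqref{eq:w2} vanishes. The subspace therefore contains no nonzero state with $\bx=0$. It is thus a graph $\{\bj=-\bK_{\bC}\bx\}$, with $\bK_{\bC}$ strictly passive and symmetric. It follows that
\[
\bK=\bK_{\bC}+\bY_+
\]
is a $\bY$-network. Its background consists of $\bK_{\bC}$ and the unit conductance at the output.

\paragraph{Experiments.}
If $\bK\bx=\bg$, put $\bj=-\bK_{\bC}\bx=\bY_+\bx-\bg$. The linear expression $\bbe-\bSig_+\bal$ vanishes on the graph of $\bY_+$, so its value $\bs$ on this state is a known function of $\bg$. The experiment is therefore described by
\begin{equation}\label{eq:run}
\bal=\bC\bbe,\qquad \beta_0=s_0,\qquad \bbe^\inn=\bs^\inn,\qquad \bbe^\out=\rho\,\bal^\inn+\bs^\out .
\end{equation}
In our networks $\bal$ vanishes on all other wave ports, so $\bbe=\bs$ there. The observed field $\bx$ is a known function of $(\bal,\bbe)$.

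\paragraph{The adjoint.}
Put $\bx=\bc$ and $\bj=-\bK_{\bC}\bc=\bY_+^T\bc-\bq$. In the same way,
\begin{equation}\label{eq:adj-waves}
\bal=\bC\bbe,\qquad \beta_0=1,\qquad \bbe^\inn=\rho\,\bal^\out,\qquad \bbe^\out=0 ,
\end{equation}
and all other amplitudes vanish. Let $\bxi\in\FF^d$ be the field of the one-component state with $\alpha^\out=1$, $\beta^\inn=\rho$ and all other amplitudes zero. This state is nonzero and lies on the graph of $\bY^T$, so $\bxi\neq0$.

\subsection{Randomized protocols: proof of Proposition~\ref{prop:lower}}

Arrange $m=nL$ components in layers $\ell=1,\dots,L$ of $n$ each. Regard the output as layer $0$, with a single \emph{in} port. Let $\bV_1:\FF\to\FF^n$ be a uniformly random isometry and let $\bV_2,\dots,\bV_L$ be Haar-distributed unitary matrices over $\FF$, all independent. Define $\bC$ by
\begin{equation}\label{eq:layers}
\bal_\ell^\out=\eta\bV_\ell\bbe_{\ell-1}^\inn,\qquad \bal_{\ell-1}^\inn=\eta\bV_\ell^T\bbe_\ell^\out,\qquad \ell=1,\dots,L,
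\end{equation}
with all other entries of $\bal$ equal to zero. Then $\bC=\bC^T$ and $\|\bC\|=\eta$. By Eq.~\eqref{eq:adj-waves}, the adjoint on layer $\ell$ is
\begin{equation}\label{eq:layer-adj}
\bc_\ell=\eta(\eta\rho)^{\ell-1}\,\bz_\ell\otimes\bxi,\qquad \bz_0=1,\quad \bz_\ell=\bV_\ell\bz_{\ell-1}.
\end{equation}
Each $\bz_\ell$ is a unit vector. For any weight on the components, $\|\bc_\ell\|^2$ is therefore a nonrandom constant times $\sigma^{\ell-1}$. It suffices to bound the error averaged over the $\bV_\ell$. For this we may fix the seed of the protocol.

\paragraph{What an experiment reveals.}
By Eqs.~\eqref{eq:run} and~\eqref{eq:layers}, an experiment can be simulated by asking, for $\ell=L,L-1,\dots,1$, for the two products
\begin{equation}\label{eq:questions}
\bV_\ell\,\bs_{\ell-1}^\inn\qquad\text{and}\qquad \bV_\ell^T\bigl(\rho\,\bal_\ell^\inn+\bs_\ell^\out\bigr).
\end{equation}
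Within one experiment, the questions to $\bV_\ell$ depend only on the drive and on $\bV_{\ell+1},\dots,\bV_L$. This is the only place where we use the one-way property of the components.

Let $\mathcal F_k$ contain all answers from the first $k$ experiments, and also all of $\bV_1$ if $k\geq1$. It includes everything the protocol has seen. For $\ell\geq2$ we have $\bV_\ell^T\by=\overline{\bV_\ell^{-1}\overline{\by}}$, so each answer discloses one pair $(\bx,\bV_\ell\bx)$. Let $\bPi_\ell^k$ be the orthogonal projector onto the span of the disclosed vectors $\bx$. Its rank is at most $2k$. Set $\bPi_1^0=0$ and $\bPi_1^k=1$ for $k\geq1$.

Given $\mathcal F_k$, the $\bV_\ell$ are independent, and each is uniform among the isometries that agree with its disclosed pairs. This follows by induction over single questions. Each question is determined by the earlier answers and concerns one matrix. A Haar unitary, conditioned on the image or preimage of one fixed vector, is Haar distributed between the two orthogonal complements.

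\paragraph{Conditional moments.}
For $k\leq r$, let $\bmu_\ell^k$ and $\bGam_\ell^k$ be the mean and covariance of $\bz_\ell$ given $\mathcal F_k$. The partial isometry $\mathbf M=\bV_\ell\bPi_\ell^k$ is determined by $\mathcal F_k$, and
\[
\bz_\ell=\mathbf M\bz_{\ell-1}+\bV_\ell(\bI-\bPi_\ell^k)\bz_{\ell-1}.
\]
Given $\mathcal F_k$ and $\bz_{\ell-1}$, the second term is uniform on a sphere of radius at most one in the orthogonal complement of the range of $\mathbf M$. That space has dimension at least $n-2r$. Hence
\begin{equation}\label{eq:moments}
\bmu_\ell^k=\mathbf M\bmu_{\ell-1}^k,\qquad
\bGam_\ell^k=\mathbf M\bGam_{\ell-1}^k\mathbf M^\dagger+\tau(\bI-\mathbf M\mathbf M^\dagger),\qquad 0\leq\tau\leq\frac1{n-2r}.
\end{equation}
The two terms of the covariance act on orthogonal subspaces, and $\bGam_0^k=0$. By induction, $\|\bGam_\ell^k\|\leq1/(n-2r)$ for all $\ell$. Equation~\eqref{eq:moments} also shows that $\|\bmu_\ell^k\|$ is nonincreasing in $\ell$.

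\paragraph{One layer per experiment.}
Put $\epsilon_k=\EE\|\bmu_{k+1}^k\|^2$. Then $\epsilon_0=0$. For $1\leq k\leq r$, write $\bPi=\bPi_{k+1}^k$. Equation~\eqref{eq:moments} and Jensen's inequality give
\[
\epsilon_k=\EE\|\bPi\bmu_k^k\|^2\leq\EE\|\bPi\bz_k\|^2 .
\]
By the observation after Eq.~\eqref{eq:questions}, $\bPi$ is determined by $\mathcal F_{k-1}$ and $\bV_{k+1},\dots,\bV_L$. The vector $\bz_k$ is determined by $\bV_1,\dots,\bV_k$. The two are therefore independent given $\mathcal F_{k-1}$, and
\[
\EE\bigl[\|\bPi\bz_k\|^2\,\big|\,\mathcal F_{k-1},\bPi\bigr]
=\|\bPi\bmu_k^{k-1}\|^2+\operatorname{tr}\bigl(\bPi\bGam_k^{k-1}\bigr)
\leq\|\bmu_k^{k-1}\|^2+\frac{2k}{n-2r}.
\]
Thus $\epsilon_k\leq\epsilon_{k-1}+2k/(n-2r)$. Summing over $k$ gives, for every $\ell>r$,
\begin{equation}\label{eq:ignorance}
\EE\|\bmu_\ell^r\|^2\leq\epsilon_r\leq\frac{r(r+1)}{n-2r}.
\end{equation}

\paragraph{The error.}
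The conditional mean minimizes the mean-square error. By Eq.~\eqref{eq:layer-adj}, any estimate based on $\mathcal F_r$ has mean-square error at least $\|\bc_\ell\|^2(1-\EE\|\bmu_\ell^r\|^2)$ on layer $\ell$. The layers $\ell>r$ carry the fraction $(\sigma^r-\sigma^L)/(1-\sigma^L)$ of $\|\bv\|^2$. With Eq.~\eqref{eq:ignorance}, this proves Eq.~\eqref{eq:lower} on average over the $\bV_\ell$, and hence for at least one choice of them. \qed

\subsection{Deterministic protocols: proof of Proposition~\ref{prop:det}}\label{a:deterministic}

We hide a single chain in an unknown basis and choose the basis in response to the protocol, as in the classical resisting-oracle arguments of Nemirovski and Yudin. For an orthonormal basis $\bz_1,\dots,\bz_m$ of $\FF^m$, let $\bV=\sum_{\ell<m}\bz_{\ell+1}\bz_\ell^\dagger$. Define $\bC$ by
\[
\bal^\out=\eta(\bz_1\beta_0+\bV\bbe^\inn),\qquad \alpha_0=\eta\,\bz_1^T\bbe^\out,\qquad \bal^\inn=\eta\bV^T\bbe^\out ,
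\]
with all other entries of $\bal$ equal to zero. This matrix is symmetric. Its norm is $\eta$, because $\bz_1$ is orthogonal to the range of $\bV$. Equation~\eqref{eq:adj-waves} gives
\[
\bv=\eta\sum_{\ell=1}^m(\eta\rho)^{\ell-1}\bz_\ell\otimes\bxi .
\]

Suppose that $\bz_1,\dots,\bz_t$ are fixed when the protocol chooses its next drive, starting with $t=0$. Choose $\bz_{t+1}$ and $\bz_{t+2}$ so that $\bs^\inn$ and $\overline{\bs^\out}$ lie in the span of $\bz_1,\dots,\bz_{t+2}$. Choose any further orthonormal vector $\bz_{t+3}$. Then $\bV\bs^\inn$ is determined. So is $\bbe^\out=\sum_{i\geq0}(\eta\rho\bV^T)^i\bs^\out$, because $\bV^T\overline{\bz}_{\ell+1}=\overline{\bz}_\ell$ and $\bV^T\overline{\bz}_1=0$. The outcome of the experiment therefore does not depend on the remaining basis vectors.

After $r$ experiments, $3r$ vectors are fixed. Complete the basis, and form a second basis by negating $\bz_{3r+1},\dots,\bz_m$. The protocol returns the same estimate for both networks. Their adjoints $\bv^\pm$ have equal norms, and
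\[
\bigl\|\tfrac12(\bv^+-\bv^-)\bigr\|^2=\frac{\sigma^{3r}-\sigma^m}{1-\sigma^m}\,\|\bv^\pm\|^2 .
\]
By the triangle inequality, the squared error is at least this large on one of the two networks. \qed

\section{Approaching the threshold: proof of Lemma~\ref{lem:shunt}}\label{a:shunt}

It suffices to find a real symmetric $\bZ\succeq0$ and a vector $\bx$ such that
\begin{equation}\label{eq:goal}
\overline{\bH}+\bZ\succeq0,\qquad (\overline{\bH}+\bZ)\bx=0,\qquad \bA\bx\neq0 .
\end{equation}
Indeed, $\bY_\delta$ then has the same non-reciprocal part $\bA$ and the loss $\bH_\delta=\bH+\bZ+\delta\bI\succ0$. Moreover,
\[
\nu(\bY_\delta)^2\geq\frac{\|\bA\bx\|_{\bH_\delta^{-1}}^2}{\|\bx\|_{\overline{\bH}_\delta}^2}\geq\frac{\|\bA\bx\|^2}{\delta\,\|\bH_\delta\|\,\|\bx\|^2}\longrightarrow\infty\qquad(\delta\to0).
\]

Let $t=-\lambda_{\min}(\bH)\geq0$ and $\bG=\overline{\bH}+t\bI\succeq0$. The kernel $\mathcal N$ of $\bG$ is nonzero. If $\bA$ does not vanish on $\mathcal N$, then $\bZ=t\bI$ satisfies Eq.~\eqref{eq:goal}.

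Suppose instead that $\bA$ vanishes on $\mathcal N$. We have $\overline{\bG}=\bG+\bA+\bA^\dagger\succeq0$. Every $\bx\in\mathcal N$ satisfies $\langle\bx,\overline{\bG}\bx\rangle=0$, and hence $\overline{\bG}\bx=0$. Thus $\mathcal N$ and $\mathcal N^\perp$ are closed under conjugation, and both are spanned by real vectors. Choose a real unit vector $\bn\in\mathcal N$. If $t$ were zero, $\bn$ would be an idle port, so $t>0$.

The matrix $\bG$ is invertible on $\mathcal N^\perp$, and $\bA$ does not vanish there. We can therefore choose $\bw\in\mathcal N^\perp$ such that $\by=\bG\bw$ is real and $\bA\bw\neq0$. Set
\[
\bZ=t\bI+\epsilon(\by\bn^T+\bn\by^T)+\epsilon^2\langle\bw,\bG\bw\rangle\,\bn\bn^T .
\]
This matrix is real and symmetric, and it is positive definite for small $\epsilon>0$. Furthermore,
\[
\overline{\bH}+\bZ=(\bI+\epsilon\bw\bn^T)^\dagger\,\bG\,(\bI+\epsilon\bw\bn^T)\succeq0 .
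\]
The vector $\bx=\bn-\epsilon\bw$ satisfies $(\bI+\epsilon\bw\bn^T)\bx=\bn\in\mathcal N$ and $\bA\bx=-\epsilon\bA\bw\neq0$. This proves Eq.~\eqref{eq:goal}. \qed

\end{document}
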